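# The Covering Radius of Random $(j,k)$-Regular LDPC Codes for All $3\le j<k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average coset weight distribution of an LDPC ensemble gives a lower bound, the typical coset weight $\theta_\eta$, on the relative weight of a coset leader whose syndrome has relative weight $\eta$. We prove that, for every fixed pair $3\le j<k$, a binary code of length $n$ from the $(j,k)$-regular bipartite ensemble or the Gallager ensemble has covering radius $\theta_1n+o(n)$ with high probability. For the $(3,6)$ ensemble $\theta_1\simeq0.1672$, while the sphere-covering bound is $0.1100$. For $j=3$ and $k\ge7$ we have $\theta_1=1/k$. The upper bound holds for every $(j,k)$-regular combined ensemble with a fixed number of edge types, each of linear size. It follows from a lower bound on the weight distribution that holds for all nonempty cosets at once.

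## 1 Introduction

The covering radius of a linear code is the largest weight of a coset leader. It is the worst-case distortion when the code is used as a quantizer. Almost all linear codes of a given rate asymptotically meet the sphere-covering bound [4]. Much less is known for sparse parity check matrices. For column weight two, the covering radius is given by a theorem of Frank [5]. Once rows and columns of weight three are allowed, its decision problem is $\Pi_2^P$-complete [6].

Average weight distributions of LDPC ensembles go back to Gallager [2]; see also [3]. Wadayama [1] studied the average coset weight distribution (ACWD) and defined the typical coset weight $\theta_\eta$. He showed that a fixed syndrome of relative weight $\eta$ is unlikely to have a solution of relative weight below $\theta_\eta$, and he observed that $\theta_\eta$ grows with $\eta$.

An average bounds coset weights only from below. The second moment method can give the reverse bound for one prescribed syndrome. Rathi [7] applied it to the zero syndrome. The hypergraph matchings of [8] are solutions of weight $n/k$ for the all-ones syndrome, and [9] treats related constraints. We have found no published determination of the covering radius of these ensembles for column weight at least three.

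In this paper we show that, for all $3\le j<k$, the covering radius $\rho(H)$ in the bipartite and Gallager ensembles satisfies
$$\rho(H)/n\to\theta_1\quad\text{in probability.}$$
Thus the cosets whose syndromes are nearly all ones are asymptotically the deepest, and the ACWD gives their depth exactly.

There are two obstacles. A second moment estimate is too weak for a union bound over exponentially many syndromes. Moreover, an approximate solution cannot be repaired cheaply, since changing a single syndrome bit typically requires linearly many flips.

We therefore use a continuity argument. We start from the many vectors of relative weight $1/2$ in a coset and lower the weight gradually. Entropy bounds show that, while the coset has nearly the predicted number of vectors, their local statistics are nearly as predicted. A rewiring argument shows that these statistics determine how fast the number of vectors decreases. Gronwall's inequality combines the two facts.

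Several tools have earlier sources. The entropy functional is a form of Bowen's invariant [10], and its application to vectors smoothed by Gaussian noise follows Backhausz and Szegedy [11]. The use of many copies to absorb an exponential factor is in the spirit of Subag [12]. Decorrelation by revealing random coordinates is due to Montanari [13]. Coja-Oghlan and Perkins [14] used it to derive the belief propagation equations on random factor graphs. We need those equations with hard constraints and a syndrome chosen after the graph, and we prove them by a different argument.

Section 2 fixes the notation. Section 3 proves an inequality for a single check. Section 4 gives the entropy bounds and Section 5 the rewiring argument. The main theorems are in Section 6. Two calculations are deferred to the Appendix.

## 2 Preliminaries

### 2.1 Ensembles and cosets

Fix $3\le j<k$ and put $m=jn/k$, $K=k-1$ and $\kappa=1-1/j$. Note that $\kappa<K/k$. Logarithms are natural. We write $h$ for the binary entropy function, $S$ for entropy and $\mathrm{KL}$ for relative entropy. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$.

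There are $n$ variables with $j$ numbered sockets each, and $m$ checks with $k$ numbered sockets each. A matching of the sockets defines a matrix $H$, with edges counted modulo 2. For a binary or real vector $x$ of length $n$, let $x_a$ be the $k$-tuple of its values at the sockets of check $a$.

**Definition 1 (Regular combined ensemble).** Color the sockets with a fixed number of colors. Each color occurs equally often on the two sides, and $\Omega(n)$ times. A *regular combined ensemble* is obtained by matching the sockets uniformly at random within each color. □

One color gives the bipartite ensemble, and one color per layer gives the Gallager ensemble. Random lifts of a $(j,k)$-regular protograph are also included. So are the type II ensembles of [1] with bipartite components and total weights $j$ and $k$. Every regular combined ensemble has the following properties.

- **(P0)** For some constant $C_0>0$, every event has probability at most $e^{C_0n}$ times its probability in the bipartite ensemble.
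- **(P1)** W.h.p., there are at most $\sqrt n$ cycles of any given length.
- **(P2)** For each $\epsilon_1>0$ there is $w_0>0$ such that, w.h.p., every set of $w\le w_0n$ variables has at least $(j-1-\epsilon_1)w$ adjacent checks.

Indeed, a uniform matching respects the colors with probability $e^{-O(n)}$, and the expected number of cycles of a given length is bounded. The expected number of sets of size $w$ violating (P2) is at most $\binom nw2^{jw}O(w/n)^{(1+\epsilon_1)w}$, as in [15].

Let $A_w(H,s)$ be the number of solutions of $Hx=s$ of weight $w$. For $s\in\operatorname{im}H$, let $D(H,s)$ be the least weight of a solution. The covering radius is $\rho(H)=\max_{s\in\operatorname{im}H}D(H,s)$.

### 2.2 Known results on the ACWD

Let $E_0$ and $E_1$ be the sets of even and odd vectors in $\{0,1\}^k$, with weight enumerators $\alpha_k$ and $\beta_k$. For the bipartite and Gallager ensembles, the ACWD formulas [1, Lemmas 1 and 3] imply that, for every $\lambda>0$,
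$$\mathbb E A_w(H,s)\le n^{O(1)}e^{-(j-1)nh(w/n)}\,\alpha_k(\lambda)^{m-|s|}\beta_k(\lambda)^{|s|}\lambda^{-jw}.\tag{1}$$
The asymptotic growth rate is
$$\tilde b_\ell(\eta)=\frac jk\inf_{\lambda>0}\bigl[(1-\eta)\log\alpha_k(\lambda)+\eta\log\beta_k(\lambda)-k\ell\log\lambda\bigr]-(j-1)h(\ell),$$
and the typical coset weight is $\theta_\eta=\min\{\ell:\tilde b_\ell(\eta)\ge0\}$. For $\ell<1/k$ we have $\tilde b_\ell(1)=-\infty$.

### 2.3 Laws on a single check

For a law $Q$ on $k$-tuples, with coordinate marginals $Q_i$, define
$$J(Q)=S(Q)-\kappa\sum_{i=1}^kS(Q_i).$$
Let $1/k<\ell\le1/2$ and let $\pi$ be the Bernoulli law with mean $\ell$. For $b\in\{0,1\}$, let $\mu_b(x)\propto\lambda_b^{|x|}$ be the law on $E_b$ whose marginals are $\pi$. Here $0<\lambda_b\le1$, and $\tilde b_\ell(b)=(j/k)J(\mu_b)$. Let $\zeta_b$ be the correlation of two coordinates under $\mu_b$.

**Lemma 1 (Properties of $\mu_b$).** We have $|\zeta_b|<1/K$ and $1/k\le\theta_1<1/2$. For $\theta_1<\ell\le1/2$ we have $\tilde b_\ell(0)\ge\tilde b_\ell(1)>0$.

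(Proof) With $t=(1-\lambda_b)/(1+\lambda_b)$, direct calculation gives
$$\zeta_b=\frac{(-1)^b\,t^{K-1}}{1+t^2+\dots+t^{2K-2}}.$$
The AM–GM inequality gives $|\zeta_b|<1/K$. Since $\zeta_1\le0$,
$$\frac{d^2}{d\ell^2}\tilde b_\ell(1)=\frac1{\ell(1-\ell)}\Bigl(j-1-\frac j{1+K\zeta_1}\Bigr)<0.$$
At $\ell=1/2$ the first derivative vanishes and the value is $(1-j/k)\log2$. Hence $\tilde b_\ell(1)$ increases strictly on $[1/k,1/2]$ to a positive value. Finally, $\alpha_k(\lambda_0)\ge\beta_k(\lambda_0)$ gives $\tilde b_\ell(0)\ge\tilde b_\ell(1)$. □

The function $F_b(x)=\log\mu_b(x)-\kappa\sum_i\log\pi(x_i)$ is affine in $x$. We extend it affinely to $\mathbb R^k$, so that $F_b(\ell\mathbf 1)=-J(\mu_b)$.

A law $Q$ of $r$ vectors $X^1,\dots,X^r\in E_b$ is regarded as a law on $k$-tuples over $\{0,1\}^r$. Define
$$\Lambda(Q)=\mathrm{KL}(Q\|\mu_b^{\otimes r})-\kappa\sum_i\mathrm{KL}(Q_i\|\pi^{\otimes r})=-J(Q)-\sum_{t=1}^r\mathbb E_QF_b(X^t).\tag{2}$$
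When $\ell=1/2$, any $K$ coordinates are independent under $\mu_b^{\otimes r}$. Then $\mathrm{KL}(Q\|\mu_b^{\otimes r})\ge(K/k)\sum_i\mathrm{KL}(Q_i\|\pi^{\otimes r})$, and so
$$\Lambda(Q)\ge(1-\kappa k/K)\,\mathrm{KL}(Q\|\mu_b^{\otimes r})\qquad(\ell=1/2).\tag{3}$$

From now on, $\ell_0\in(\theta_1,1/2)$ is fixed and $\ell\in[\ell_0,1/2]$. Constants $c>0$ and constants in $O(\cdot)$ may depend on $j,k,\ell_0$ and the ensemble, but not on the accuracy parameter $\epsilon$.

## 3 Pairs of Solutions of One Check

The condition $\ell>\theta_1$ enters the argument through the next lemma.

**Lemma 2 (Pair inequality).** There are $\Gamma,c>0$ with the following property. For all $\ell\in[\ell_0,1/2]$, both values of $b$, and every law $Q$ of $(X,Y)\in E_b^2$ with $\operatorname{Cov}(X_i,Y_i)\ge0$ for all $i$,
$$\Lambda(Q)+\Gamma\bigl(|\mathbb EX-\ell\mathbf1|^2+|\mathbb EY-\ell\mathbf1|^2\bigr)\ge c\,\|Q-\mu_b^{\otimes2}\|^2 .$$

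(Proof) Call $Q$ *feasible* if, in addition, $\mathbb EX=\mathbb EY=\ell\mathbf1$. Feasible laws form a compact convex set, on which $\Lambda(Q)=2J(\mu_b)-J(Q)$. We first show that $\mu_b^{\otimes2}$ is the only maximizer of $J$ on this set. By (3) we may assume $\ell<1/2$. Let $Q$ be a maximizer.

*Step 1: $Q$ has full support.* If $X=Y$ almost surely, then $J(Q)\le J(\mu_b)<2J(\mu_b)$ by Lemma 1. So $Q(X_{i'}\ne Y_{i'})>0$ for some $i'$.

Suppose that $X_i=Y_i$ almost surely for some $i$. Let $Q'$ be the law in which $X\sim\mu_b$, and $Y$ is obtained by exchanging coordinates $i,i'$ of $X$ with a small fixed probability. It is feasible. Mixing in $Q'$ with weight $t$ changes $J$ by at least
$$(1-\kappa)\,Q'(X_i\ne Y_i)\,t\log(1/t)-O(t),$$
which is positive for small $t$. Hence all $Q_i$ have full support. Mixing in $\mu_b^{\otimes2}$ now shows in the same way that $Q$ has full support.

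*Step 2: first-order conditions.* The law $Q$ is the unique entropy maximizer with the marginals $Q_i$, and each $Q_i$ is symmetric. Therefore $Q\propto\prod_iM_i(x_i,y_i)$ on $E_b^2$, with positive factors
$$M_i(x,y)=1+\phi_i[(-1)^x+(-1)^y]+\psi_i(-1)^{x+y}.$$
Put $\varsigma=(-1)^b$. Summing over the other coordinates gives $Q_i(x,y)\propto M_i(x,y)\hat M_i(x,y)$. Here $\hat M_i$ has the same form, with coefficients $\varsigma\prod_{i'\ne i}\phi_{i'}$ and $\prod_{i'\ne i}\psi_{i'}$.

Let $L_i=\log[M_i(0,0)M_i(1,1)/M_i(0,1)^2]$, and define $\hat L_i$ likewise. Then
$$e^{L_i}-1=4(\psi_i-\phi_i^2)/(1-\psi_i)^2,$$
and $L_i+\hat L_i$ has the sign of $\operatorname{Cov}(X_i,Y_i)$. Along variations that preserve the means,
$$j\,dJ=\sum_i\bigl((j-1)\hat L_i-L_i\bigr)\,dQ_i(1,1).\tag{4}$$
The numbers $Q_i(1,1)$ can be varied independently. Thus $L_i\ge(j-1)\hat L_i$, with equality unless $L_i+\hat L_i=0$. It follows that every $L_i\ge0$, that is, $\psi_i\ge\phi_i^2$. Then every $\hat L_i\ge0$ as well, and hence
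$$L_i=(j-1)\hat L_i\quad\text{for all }i.\tag{5}$$

Suppose some $L_i=0$. Then $\prod_{i'\ne i}\psi_{i'}=\prod_{i'\ne i}\phi_{i'}^2$. Either the factors agree one by one, or some $\psi_{i'}=\phi_{i'}=0$. In both cases (5) shows that all the $L_{i'}$ vanish. Then $X$ and $Y$ are independent, and maximality gives $Q=\mu_b^{\otimes2}$. It remains to exclude the case in which all $L_i>0$.

*Step 3: symmetry.* Write $\psi_i=e^{-2u_i}$ and $\phi_i=a_ie^{-u_i}$, where $u_i>0$ and $|a_i|<1$. With $\hat u_i=\sum_{i'\ne i}u_{i'}$ and $\hat a_i=\prod_{i'\ne i}a_{i'}$, we have
$$e^{L_i}-1=\frac{1-a_i^2}{\sinh^2u_i},\qquad e^{\hat L_i}-1=\frac{1-\hat a_i^2}{\sinh^2\hat u_i},\qquad 1-2\ell=\frac{a_i\cosh\hat u_i+\varsigma\hat a_i\cosh u_i}{\cosh(u_i+\hat u_i)+\varsigma a_i\hat a_i}.\tag{6}$$
The last denominator does not depend on $i$. Comparing the numerators for $i=1,2$ gives $a_1g(u_2)=a_2g(u_1)$, where
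$$g(u)=\cosh(u+u_3+\dots+u_k)-\varsigma a_3\cdots a_k\cosh u$$
is positive and increasing. If $u_1>u_2$, then $|a_1|\ge|a_2|$. This gives $L_1<L_2$ and $\hat L_1>\hat L_2$, contrary to (5).

So all $u_i$ have a common value $u$, and all $a_i$ have a common value $a$. Since $\ell<1/2$, (6) gives $a=e^{-w}$ with $w>0$. Appendix A shows that at such a point $J$ has a positive second derivative along a feasible curve. This contradicts maximality.

*Step 4: the quadratic bound.* Near $\mu_b^{\otimes2}$, the quadratic part of $\Lambda$ is $\frac12[\chi^2(Q)-\kappa\sum_i\chi^2(Q_i)]$, with the same reference laws as in (2). Let $\hat X_i,\hat Y_i$ be the standardized bits. Under $\mu_b^{\otimes2}$, the Gram matrix of the products $\hat X_i\hat Y_i$ has norm $1+K\zeta_b^2\le k/K$. When all means equal $\ell$, this gives
$$\sum_i\chi^2(Q_i)=\sum_i(\mathbb E_Q\hat X_i\hat Y_i)^2\le(k/K)\chi^2(Q).$$
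Since $\kappa<K/k$, the quadratic part is positive definite on that subspace. For large $\Gamma$, the claim therefore holds in a neighborhood of $\mu_b^{\otimes2}$, uniformly in $\ell$. Outside the neighborhood it follows from Steps 1–3 and compactness, after increasing $\Gamma$. □

## 4 Entropy Bounds Valid for All Cosets

### 4.1 Regular partitions

Given a partition of the checks, $\mathbb E_\tau$ denotes the average over its classes $\tau$, weighted by size. For a real vector $u$, let $\bar u_a$ be the average of $u_{a'}$ over the class of $a$. For a list $\mathbf x$ of binary vectors of length $n$, let $Q^{\mathbf x}_\tau$ be the empirical law of $\mathbf x_a$ over $a\in\tau$.

**Definition 2 (Regular partition).** A partition of the checks is *$(\epsilon,R)$-regular for $s$* if $s$ is constant on each class and every random list $\mathbf x$ of $r\le R$ binary vectors satisfies
$$S(\mathbf x)\le m\,\mathbb E\,\mathbb E_\tau J(Q_\tau^{\mathbf x})+\epsilon m.\tag{7}$$
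□

The next lemma says that the first moment bound survives an adversarial choice of syndrome, once the checks are divided into boundedly many classes.

**Lemma 3 (Existence of regular partitions).** For all $\epsilon$ and $R$ there is $p$ such that, w.h.p., every $s\in\operatorname{im}H$ has an $(\epsilon,R)$-regular partition with at most $p$ classes.

(Proof) For a list $\mathbf U$ of binary vectors, let $J(\mathbf U)$ be $J$ of its empirical law over all checks. Let $Q$ be such a law, and let $\bar Q$ be the average of its $k$ marginals. In the bipartite ensemble, the expected number of lists with empirical law $Q$ is
$$\binom m{mQ}\binom n{n\bar Q}\Big/\binom{jn}{jn\bar Q}\le e^{mJ(Q)+o(n)},$$
by concavity of entropy. By (P0) and Markov's inequality, for any fixed bound on the length of the lists, w.h.p.
$$\sum_{\mathbf U}e^{-mJ(\mathbf U)}\le e^{2C_0n}.\tag{8}$$

A list $\mathbf U$ partitions the checks according to the value of $\mathbf U_a$. Write $J(\mathbf x|\mathbf U)=\mathbb E_\tau J(Q^{\mathbf x}_\tau)$ for this partition. Since conditioning reduces entropy,
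$$J(\mathbf U,\mathbf x)\le J(\mathbf U)+J(\mathbf x|\mathbf U).$$
If (7) fails for this partition and some $r\le R$, then the Gibbs inequality gives $\sum_{\mathbf x}e^{-mJ(\mathbf x|\mathbf U)}>e^{\epsilon m}$, where the sum is over lists of length $r$. Hence
$$\sum_{\mathbf x}e^{-mJ(\mathbf U,\mathbf x)}>e^{\epsilon m}e^{-mJ(\mathbf U)}.$$

Let $s=Hy$. Suppose that no list of length at most $1+TR$ beginning with $y$ gives a regular partition. Starting from the list $(y)$, apply the last inequality $T$ times. We obtain distinct lists whose terms in (8) sum to at least $e^{T\epsilon m}2^{-km}$. For a large constant $T$ this contradicts (8). □

Let $\Sigma(\zeta)$ be the $k\times k$ matrix with diagonal entries 1 and all other entries $\zeta$. Fix $\zeta^*<1/K$ strictly larger than every $|\zeta_b|$ for $\ell\in[\ell_0,1/2]$.

**Lemma 4 (A quadratic inequality).** Let $\epsilon^*>0$. If $\epsilon$ is small enough and $R$ is large enough, the following holds w.h.p. For every $s$, every $(\epsilon,R)$-regular partition for $s$, all $\zeta_0',\zeta_1'\in[-\zeta^*,\zeta^*]$ and all $u\in[-1,1]^n$,
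$$\sum_a(u_a-\bar u_a)^{\mathsf T}\bigl(\Sigma(\zeta'_{s_a})^{-1}-\kappa I\bigr)(u_a-\bar u_a)\ge-\epsilon^*m.\tag{9}$$

(Proof) The proof is given in Appendix B. □

### 4.2 Stability

Fix $\kappa'\in(\kappa,K/k)$. For $|\zeta|\le1/K$ we have $1+K\zeta^2\le k/K$. By the triangle inequality, there is then a constant $A$ such that
$$z_i^2+A\sum_{i'\ne i}(z_{i'}-\zeta z_i)^2\ge\kappa'|z|^2\qquad(z\in\mathbb R^k,\ 1\le i\le k).\tag{10}$$

Let $\nu$ be a law on the coset of $s$, and let $\nu_a$ be the law of $x_a$. Define
$$e_a=\mathrm{KL}(\nu_a\|\mu_{s_a}),\qquad q(\nu)=\frac1m\sum_ae_a,\qquad Q^{(r)}_\tau=\frac1{|\tau|}\sum_{a\in\tau}\nu_a^{\otimes r}.$$
Write $\mu_\tau$ for the common law $\mu_{s_a}$ of a class, and put
$$d(\nu)=\max\Bigl\{\frac1m\sum_a\Lambda(\nu_a),\ \mathbb E_\tau\|Q^{(2)}_\tau-\mu_\tau^{\otimes2}\|^2\Bigr\}.$$

**Lemma 5 (Linear stability).** There are constants $\epsilon_1,\epsilon^*,C_1>0$ with the following property. If $H$ satisfies (P2) for $\epsilon_1$, and the partition satisfies (9) for $\epsilon^*$, then $q(\nu)\le C_1d(\nu)$ for all $\nu$ and all $\ell\in[\ell_0,1/2]$.

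(Proof) The constant $\epsilon_1$ is chosen below. If no $\epsilon^*$ and $C_1$ work, there is a sequence of counterexamples with $\epsilon^*\to0$ and $d=o(q)$.

For a variable $v$, put
$$\delta_v=\frac{\nu(x_v=1)-\ell}{\sqrt{\ell(1-\ell)}},\qquad I_v=\mathrm{KL}(\nu_v\|\pi).$$
Then $I_v$ is comparable to $\delta_v^2$, and $e_a$ is comparable to $\|\nu_a-\mu_{s_a}\|^2$. The marginals of $Q_\tau^{(2)}$ give $\sum_a|\bar\delta_a|^2=O(dm)=o(qm)$. Its diagonal entries then give $q=O(\sqrt d)$, so $q\to0$.

We use the standard subsequence splitting [16]. After passing to a subsequence, choose $M\to\infty$ so slowly that $Mq\to0$ and the variables $(e_a/q)\mathbf1\{e_a\le Mq\}$, for uniform $a$, are uniformly integrable. Let $\mathcal A=\{a:e_a>Mq\}$. Let $B$ be the set of variables adjacent to $\mathcal A$, and let $\mathcal A'$ be the set of checks adjacent to $B$. All three sets have size $o(n)$. Uniform integrability gives
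$$\sum_{a\in\mathcal A'\setminus\mathcal A}e_a=o(qm).\tag{11}$$

*Checks in $\mathcal A$.* For any check $a$ and any socket $i$ of $a$, attached to a variable $v$, the chain rule and Pinsker's inequality give
$$e_a\ge I_v+c\sum_{i'\ne i}(\delta_{a,i'}-\zeta_{s_a}\delta_v)^2 .$$
Take a small constant $\epsilon_0$ and put $I_v'=I_v-\epsilon_0\delta_v^2\ge0$. By (10), $e_a\ge I_v'+\epsilon_0\kappa'|\delta_a|^2$. For each $a\in\mathcal A'$, choose the neighbor $v\in B$ with the largest $I'_v$. Applying (P2) to the superlevel sets of $I'$ in $B$ yields
$$\sum_{a\in\mathcal A'}e_a\ge(j-1-\epsilon_1)\sum_{v\in B}I'_v+\epsilon_0\kappa'j\sum_{v\in B}\delta_v^2\ge(j-1+c)\sum_{v\in B}I_v .$$
The last step holds for a small constant $\epsilon_1$, because $\kappa'j>j-1$. With (11), we obtain
$$\sum_{a\in\mathcal A}\Lambda(\nu_a)\ge\sum_{a\in\mathcal A}e_a-(j-1)\sum_{v\in B}I_v\ge c\sum_{a\in\mathcal A}e_a-o(qm).\tag{12}$$

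*Checks outside $\mathcal A$.* These laws converge uniformly to $\mu_{s_a}$. Hence
$$e_a\ge(\tfrac12-o(1))\,\delta_a^{\mathsf T}\Sigma(\zeta_{s_a})^{-1}\delta_a,$$
and $I_v=(\frac12+o(1))\delta_v^2$ for their variables.

Let $u=\delta\mathbf1_{B^c}/\sqrt q$. The variables $|u_a|^2$ are uniformly integrable. By Cauchy–Schwarz, $u_a-\delta_a/\sqrt q\to0$ in mean. Thus $\bar u_a\to0$ in mean, and therefore in mean square. Truncate $u$ at a fixed level, apply (9), and then let the level grow. This gives
$$\sum_au_a^{\mathsf T}\bigl(\Sigma(\zeta'_{s_a})^{-1}-\kappa I\bigr)u_a\ge-o(m)\qquad(|\zeta'_b|\le\zeta^*).\tag{13}$$

To gain a strict margin, let $\Sigma=\Sigma(\zeta_b)$ and $\alpha=1-\kappa(1+K\zeta_b^2)\ge1-\kappa k/K$. Put $\Sigma'=\Sigma+t(\alpha I-\Sigma+\kappa\Sigma^2)$. This matrix has unit diagonal. For a small constant $t>0$, it equals $\Sigma(\zeta_b')$ with $|\zeta'_b|\le\zeta^*$, and
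$$(1-t)(\Sigma'^{-1}-\kappa I)=\Sigma^{-1}-\kappa I-t\alpha\Sigma^{-2}+O(t^2)\preceq(1-c)\Sigma^{-1}-\kappa I .$$
Now (11) and (13) give
$$\sum_{a\notin\mathcal A}\Lambda(\nu_a)\ge c\sum_{a\notin\mathcal A}e_a-o(qm).$$
Adding (12) yields $d\ge cq-o(q)$, a contradiction. □

## 5 Local Structure of a Coset

### 5.1 States and defects

A *weight family* is a family of functions
$$W_\ell(x)\propto\exp\Bigl(\sum_v\beta_vx_v+\frac1n\sum_{v,v'}\beta_{vv'}x_vx_{v'}\Bigr),\qquad\ell\in[\ell_0,1/2],$$
whose coefficients are continuous in $\ell$ and bounded in absolute value by a constant $M_0$. Given a vector $y$ and a set $V$ of variables, let $P_\ell$ be the law proportional to $W_\ell$ on
$$\mathcal X=\{x:Hx=Hy,\ x_V=y_V\}.$$

The *star* of a variable $v$ consists of the *center* $v$, its checks, and the $jK$ variables at the other sockets of those checks, called *legs*. We call $v$ *free* if these $jK+1$ variables are distinct and lie outside $V$. Number the legs by their sockets. The possible patterns on a free star then lie in a coset of a fixed linear code $\mathcal C$ of length $jK+1$, defined by the $j$ checks.

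A *random state* $\nu$ is generated as follows. Choose $\ell\in[\ell_0,1/2]$ and $N\in\{0,\dots,N_0-1\}$ uniformly. Choose $N$ independent uniform variables, and reveal a sample from $P_\ell$ on their stars. Let $\nu$ be $P_\ell$ conditioned on the revealed values.

For $r$ further independent uniform variables, the star patterns are nearly independent under $\nu$ [13]:
$$\mathbb E\,\mathrm{KL}(\text{joint law of the }r\text{ patterns}\,\|\,\text{product of their laws})=O(r^2/N_0).\tag{14}$$
To see this, fix $\ell$ and let $S_N$ be the mean conditional entropy of one pattern after $N$ stars are revealed. This sequence is bounded and nonincreasing. The left side of (14) is the average over $N$ of $\sum_{i<r}(S_N-S_{N+i})$, which telescopes.

For a free variable $v$, let $p_v$ be the law of its star pattern under $\nu$. Define
$$g_v=\mathbb E_\nu\log\frac{W_\ell(x\text{ with }x_v=1)}{W_\ell(x\text{ with }x_v=0)},\qquad\tilde p_v(\xi)=e^{-g_v\xi_v}p_v(\xi).$$

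**Definition 3 (Defect).** The *defect* of a free variable $v$ is the maximum of
$$\tilde p_v(\xi)\,\tilde p_v(\xi+d+d')-\tilde p_v(\xi+d)\,\tilde p_v(\xi+d')$$
over all patterns $\xi$ and all $d,d'\in\mathcal C$ whose supports share no leg. □

Replacing $\xi$ by $\xi+d$ changes the sign of this expression. So a zero defect means that all the expressions vanish. The next lemma shows that this implies the belief propagation equation at $v$. Write $\omega_v=\nu(x_v=1)$.

**Lemma 6 (Stars with zero defect).** Let $v$ be free with zero defect, and suppose that $\nu_a$ is positive on $E_{s_a}$ for each check $a$ of $v$. Then each of these laws has the form $\nu_a(x)\propto e^{\langle\alpha_a,x\rangle}$, and
$$g_v=\sum_{a\sim v}\alpha_{a,v}-(j-1)\log\frac{\omega_v}{1-\omega_v}.\tag{15}$$

(Proof) Take $d$ supported on the legs of one check and $d'$ supported on the other legs. The resulting identities say that the checks are conditionally independent given $x_v$. Hence $p_v$ is positive on its coset of $\mathcal C$.

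Expand $\log\tilde p_v$ in the characters of $\mathcal C$. Suppose that a character $\chi$ occurs and $\chi(d)=-1$. The identities force $\chi(d')=1$ for every $d'$ that vanishes on the legs of $d$.

If this happens for a word $d$ consisting of two legs of one check, then $\chi$ is the character of one of those legs. Otherwise $\chi$ is trivial or is the character of the center. The latter is impossible, because there are two words that contain the center and share no leg.

So $\log\tilde p_v$ is an affine function of the legs. Summing over the legs of a check $a$ produces a factor proportional to $e^{t_ax_v}$ for some number $t_a$. Then
$$\alpha_{a,v}=g_v+\sum_{a'\ne a}t_{a'},\qquad\log\frac{\omega_v}{1-\omega_v}=g_v+\sum_at_a,$$
which gives (15). □

### 5.2 Rewiring

We now show that most defects are small, for all cosets at once. A large defect allows the wiring of a star to be guessed from the rest of the graph. A random graph cannot allow this for linearly many stars.

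**Lemma 7 (Most defects are small).** Fix $\epsilon',M_0$ and $C$. Let $\mathcal W$ be a set of at most $e^{Cn}$ weight families that does not depend on $H$. For every sufficiently large constant $N_0$, the following holds w.h.p. For every $y$ and every $W\in\mathcal W$, there is a set $V$ with $|V|\le\epsilon'n$ such that the expected number of free variables with defect greater than $\epsilon'$ in a random state is at most $\epsilon'n$.

(Proof) We choose a large integer $r$ first, and then $N_0$. The constants $c_1,c_2>0$ below may depend on $\epsilon'$ and $M_0$, but not on $r$ or $N_0$.

*Blocks.* A *block* consists of $r$ free variables with disjoint stars, together with a pair of nonzero words $d,d'\in\mathcal C$ that share no leg. Let $G_i$ and $G'_i$ be the tuples of variables at the legs of $d$ and $d'$ in the $i$th star. Permuting $G_1',\dots,G_r'$ among the stars gives $r!$ different matchings, which we call the *wirings* of the block.

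Consider the following randomized procedure for guessing the wiring.

1. Choose $\ell$ and $N$ variables as for a random state. Choose uniformly random values $\xi$ for all variables of the block.
2. Draw $x$ with probability proportional to $W_\ell(x)$, subject to $x_V=y_V$, the values $\xi$, and the equations of $Hx=Hy$ at the checks outside the block. Reveal $x$ on the $N$ variables and on their neighbors through those checks. Give up if no such $x$ exists or if a block variable is revealed.
3. For a set $G$ of legs, let $Z(G)$ be the total weight of the vectors that obey these constraints and the revealed values, but with $\xi$ flipped on $G$. Declare that $G_i$ and $G'_{i'}$ belong to the same star if
$$\frac{Z(G_i\cup G'_{i'})}{Z(\emptyset)}-\frac{Z(G_i)}{Z(\emptyset)}\,\frac{Z(G'_{i'})}{Z(\emptyset)}\ge\frac{c_1}2.\tag{16}$$

The law of the guess does not depend on the wiring. Call a block *exposed* if the guess is correct with probability at least $c_2^r$. At most $c_2^{-r}$ of the $r!$ wirings are exposed.

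*Large defects produce many exposed blocks.* Suppose that the conclusion fails for $y$, $W$ and a particular $V$. The numbers $g_v$ are bounded. So a variable with defect greater than $\epsilon'$ has a witness $(\xi_v,d,d')$, where $\xi_v$ is now a pattern on its star, such that
$$p_v(\xi_v)\ge c_1,\qquad\frac{\tilde p_v(\xi_v+d+d')}{\tilde p_v(\xi_v)}-\frac{\tilde p_v(\xi_v+d)}{\tilde p_v(\xi_v)}\,\frac{\tilde p_v(\xi_v+d')}{\tilde p_v(\xi_v)}\ge c_1 .$$
One pair $(d,d')$ serves for an expected fraction at least $\epsilon'/|\mathcal C|^2$ of the variables. Choose $v_1,\dots,v_r$ independently and uniformly. By Jensen's inequality, this pair serves for all of them with probability at least $(\epsilon'/|\mathcal C|^2)^r$.

For large $N_0$ and $n$, the following also hold on an event of at least half this probability. The $r$ stars are disjoint from each other and from the revealed stars. By (14), their patterns are independent up to any prescribed error. The logarithmic ratios defining the $g_{v_i}$ have arbitrarily small variance under $\nu$, by (14) for pairs.

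On this event, put $\xi=(\xi_{v_1},\dots,\xi_{v_r})$, so that $\nu(\xi)\ge c_1^r/2$. Let $d_1,\dots,d_r\in\mathcal C$, and let $G$ be the set of legs that they flip in the respective stars. The centers occur in no check outside the block. Resetting the centers to their values in $\xi$ therefore maps the vectors with patterns $\xi_{v_i}+d_i$ bijectively onto the vectors counted by $Z(G)$. Accounting for the change in weight gives
$$\frac{Z(G)}{Z(\emptyset)}=\prod_i\frac{\tilde p_{v_i}(\xi_{v_i}+d_i)}{\tilde p_{v_i}(\xi_{v_i})}$$
up to an arbitrarily small additive error. Thus (16) holds exactly when $G_i$ and $G'_{i'}$ lie in the same star.

Given $\ell$ and the $N$ variables, the procedure draws this $\xi$ and the revealed values $\sigma$ with probability
$$2^{-r(jK+1)}P_\ell(\sigma\mid\xi)\ge2^{-r(jK+1)}P_\ell(\sigma)\,\nu(\xi).$$
Its success probability, averaged over $v_1,\dots,v_r$, is therefore at least $2c_2^r$ for a suitable $c_2$. Hence there are at least $(c_2n)^r$ exposed blocks.

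*Counting.* Suppose that the conclusion fails for $y$, $W$ and every $V$ of size at most $\epsilon'n$. Start with $V=\emptyset$, and repeatedly choose an exposed block and add its variables to $V$. With $T=\lfloor\epsilon'n/(r(jK+1))\rfloor$, this gives at least $(c_2n)^{rT}$ sequences of $T$ successively exposed blocks.

Now work in the bipartite ensemble. Fix $y$, $W$ and one of the at most $n^{rT}|\mathcal C|^{2T}$ possible sequences of centers and pairs. Condition on these forming disjoint blocks, and on the matching up to rewiring of the blocks. The $T$ wirings are then independent and uniform.

Whether block $t$ is exposed does not depend on the wirings of earlier blocks. Indeed, their checks involve only variables already in $V$, and so are satisfied automatically. Revealing the wirings from last to first shows that all blocks are exposed with probability at most $(c_2^{-r}/r!)^T$.

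By Markov's inequality, a union bound over $y$ and $W$, and (P0), the lemma fails with probability at most
$$2^ne^{(C+C_0)n}\bigl(|\mathcal C|^2c_2^{-2r}/r!\bigr)^T.$$
Since $\log(r!)/r\to\infty$, this tends to zero for a large constant $r$. □

## 6 Coset Weights and the Covering Radius

### 6.1 A lower bound for all coset weight distributions

**Theorem 1 (Weight distribution of every coset).** Let $3\le j<k$, $\theta_1<\ell_0<1/2$ and $\gamma>0$. Let $H$ be drawn from a regular combined ensemble. Then w.h.p., for all $s\in\operatorname{im}H$ and all $\ell\in[\ell_0,1/2]$,
$$\frac1n\log\sum_{|w-\ell n|\le\gamma n}A_w(H,s)\ \ge\ (1-\eta)\,\tilde b_\ell(0)+\eta\,\tilde b_\ell(1)-\gamma\ \ge\ \tilde b_\ell(1)-\gamma,$$
where $\eta=|s|/m$.

(Proof) Take $\epsilon$ small and $R$ large, so that Lemma 4 holds with the $\epsilon^*$ of Lemma 5 and $2^k\log(R+1)/R\le\epsilon$. Let $s=Hy$, and take a regular partition with at most $p$ classes from Lemma 3. Let $\mathcal L$ be the set of checks in classes of size at least $\epsilon m/p$. At most $\epsilon m$ checks lie outside $\mathcal L$.

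With $\Gamma$ from Lemma 2, define
$$\log W_\ell(x)=\sum_aF_{s_a}(x_a)-\Gamma\sum_{a\in\mathcal L}|\bar x_a-\ell\mathbf1|^2 .$$
This is a weight family with $M_0=O(p/\epsilon)$. It is determined by the class, syndrome bit and socket number at the other end of each variable socket. It therefore belongs to a fixed set of at most $(2pk)^{jn}$ families.

Take $V$ from Lemma 7, with $\epsilon'\le\epsilon$ to be chosen in Step 3 and $N_0$ large. Put
$$\Phi(\ell)=-\frac1m\log\sum_{x\in\mathcal X}W_\ell(x).$$
We show that $\Phi=O(\epsilon)$ on $[\ell_0,1/2]$. In Steps 1 and 3, expectations over states are conditional on $\ell$.

*Step 1: $\Phi$ controls the local statistics.* A state with revealed values $\sigma$ satisfies
$$S(\nu)+\mathbb E_\nu\log W_\ell=-m\Phi(\ell)+\log P_\ell(\sigma).\tag{17}$$
Only boundedly many bits are revealed, so the last term is at least $-\epsilon m$ with probability $1-o(1)$.

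Let $\mathbf x$ consist of $r\in\{2,R\}$ independent samples from $\nu$. By (14) for pairs and Chebyshev's inequality, the empirical laws $Q^{\mathbf x}_\tau$ concentrate at $Q_\tau^{(r)}$ when $N_0$ is large. Hence, with probability at least $1-\epsilon$, the state has all of the following properties:
$$\log P_\ell(\sigma)\ge-\epsilon m,\qquad\operatorname{Var}_\nu|x|\le\epsilon n^2,\qquad\mathbb E\,\mathbb E_\tau J(Q_\tau^{\mathbf x})\le\mathbb E_\tau J(Q_\tau^{(r)})+\epsilon .$$
Call such a state *good*. For a good state, (2), (7), (17) and Jensen's inequality give
$$\frac1r\,\mathbb E_\tau\Lambda(Q_\tau^{(r)})+\frac\Gamma m\sum_a|\bar\omega_a-\ell\mathbf1|^2\le\Phi(\ell)+O(\epsilon).\tag{18}$$

For $r=2$, the law $Q_\tau^{(2)}$ is a mixture of i.i.d. pairs, so its covariances $\operatorname{Cov}(X_i,Y_i)$ are nonnegative. Lemma 2 gives
$$c\,\mathbb E_\tau\|Q_\tau^{(2)}-\mu_\tau^{\otimes2}\|^2\le\Phi(\ell)+O(\epsilon).$$
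In particular $\Phi\ge-O(\epsilon)$.

For $r=R$, the information that $R$ samples from $\nu_a$ carry about $a$ is at most $2^k\log(R+1)$, since their empirical law is a sufficient statistic. Together with convexity of $\mathrm{KL}$, this turns (18) into
$$\frac1m\sum_a\Lambda(\nu_a)\le\Phi(\ell)+O(\epsilon).$$
Lemma 5 now shows that every good state has
$$q(\nu)=O(|\Phi(\ell)|+\epsilon).\tag{19}$$
Since $q$ is bounded, the same estimate holds for $\mathbb Eq(\nu)$.

*Step 2: the initial value.* At $\ell=1/2$, the sum $\sum_aF_{s_a}(x_a)$ equals $(m-n)\log2$. Let $x$ be uniform on $\mathcal X$. By linear algebra, (2) and (7),
$$(n-m-\epsilon n)\log2\le S(x)\le(n-m)\log2-m\,\mathbb E\,\mathbb E_\tau\Lambda(Q_\tau^x)+\epsilon m.\tag{20}$$
By (3) and Pinsker's inequality, the quadratic term of $\log W_{1/2}(x)$ has mean $O(\epsilon m)$. Jensen's inequality gives $\Phi(1/2)\le O(\epsilon)$.

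*Step 3: the derivative.* Let $h_v=\sum_{a\sim v}\log\lambda_{s_a}-(j-1)\log\frac\ell{1-\ell}$ be the coefficient of $x_v$ in $\sum_aF_{s_a}(x_a)$. Define a symmetric matrix $\mathcal H$ by
$$u^{\mathsf T}\mathcal Hu=\sum_au_a^{\mathsf T}\Sigma(\zeta_{s_a})^{-1}u_a-(j-1)|u|^2.\tag{21}$$
Direct differentiation gives $dh_v/d\ell=(\mathcal H\mathbf1)_v/(\ell(1-\ell))$ and
$$-m\Phi'(\ell)=\mathbb E\Bigl[\sum_v\frac{dh_v}{d\ell}(\omega_v-\ell)+2\Gamma\sum_{a\in\mathcal L}\sum_i(\bar\omega_{a,i}-\ell)\Bigr].$$
Also $g_v=h_v-2\Gamma\sum(\bar\omega_{a,i}-\ell)+o(1)$, where the sum is over the sockets $(a,i)$ attached to $v$ with $a\in\mathcal L$. Since $\mathcal H$ is symmetric, we obtain
$$-m\Phi'(\ell)=\mathbb E\sum_v\Delta_v+o(n),\qquad\Delta_v=h_v+\frac{(\mathcal H(\omega-\ell\mathbf1))_v}{\ell(1-\ell)}-g_v.$$

Both $g_v$ and $\Delta_v$ are $O(1)$. Suppose that $v$ is free with zero defect. If $\sum_{a\sim v}e_a$ is small, Lemma 6 applies. The vector $\alpha_a$ is a smooth function of the means $\omega_a$, with derivative $\Sigma(\zeta_{s_a})^{-1}/(\ell(1-\ell))$ at $\ell\mathbf1$. So the first two terms of $\Delta_v$ are the linear approximation to the right side of (15), and
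$$|\Delta_v|=O\Bigl(\sum_{a\sim v}e_a\Bigr).$$
If that sum is not small, the same bound holds because $\Delta_v=O(1)$.

By compactness in $(\ell,p_v,g_v)$, we can choose $\epsilon'$ so that this bound holds with an extra additive $\epsilon$ whenever the defect is at most $\epsilon'$. By (P1), only $O(\epsilon n)$ variables are not free.

Let $\beta(\ell)$ be the expected fraction of variables that are free and have defect greater than $\epsilon'$. Lemma 7 gives $\int\beta(\ell)\,d\ell\le\epsilon$, and (19) gives
$$|\Phi'(\ell)|=O\bigl(|\Phi(\ell)|+\epsilon+\beta(\ell)\bigr).$$
By Step 2 and Gronwall's inequality, $\Phi=O(\epsilon)$ on $[\ell_0,1/2]$.

*Step 4: counting.* For any $\ell$, take a good state. By (19), $q(\nu)=O(\epsilon)$. Since $F_b(\ell\mathbf1)=-J(\mu_b)$, equation (17) gives
$$S(\nu)\ge\sum_aJ(\mu_{s_a})-O(\sqrt\epsilon\,n)=n\bigl[(1-\eta)\tilde b_\ell(0)+\eta\tilde b_\ell(1)-O(\sqrt\epsilon)\bigr].$$
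Moreover, $\mathbb E_\nu(|x|-\ell n)^2=O(\epsilon n^2)$. So $\bigl||x|-\ell n\bigr|\le\epsilon^{1/3}n$ with probability $1-O(\epsilon^{1/3})$. The logarithm of the number of such vectors in the coset is therefore at least $S(\nu)-O(\epsilon^{1/3}n)$. Taking $\epsilon$ small proves the first inequality of the theorem. The second follows from Lemma 1. □

### 6.2 The covering radius

**Theorem 2 (Covering radius).** Let $3\le j<k$.

**(a)** In every regular combined ensemble, $\rho(H)\le(\theta_1+\gamma)n$ w.h.p., for each $\gamma>0$.

**(b)** In the bipartite ensemble and the Gallager ensemble, $\rho(H)/n\to\theta_1$ in probability.

**(c)** If $\log k\ge(j-1)(k-1)\log\frac k{k-1}$, then $\rho(H)/n\to1/k$ in probability in every regular combined ensemble. This condition holds whenever $k\ge e^{j-1}$, and for $j=3$, $k\ge7$.

(Proof) Part (a) is Theorem 1 with $\ell$ close to $\theta_1$.

For the lower bounds, apply the upper estimate in (20) to the uniform law on $\ker H$. By (3), it gives $|\ker H|\le2^{n-m}e^{\epsilon m}$ w.h.p. for every $\epsilon>0$. So $\operatorname{rank}H=m-o(n)$. Prescribing ones on a maximal independent set of rows gives a syndrome $s^*\in\operatorname{im}H$ of weight $m-o(n)$.

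Each column has weight at most $j$, so $D(H,s^*)\ge|s^*|/j=n/k-o(n)$. The condition in (c) says that $\tilde b_{1/k}(1)\ge0$, that is, $\theta_1=1/k$. This proves (c).

For (b), fix $\gamma>0$. For each $\ell\in[0,\theta_1-\gamma]$, some $\lambda$ makes the exponent in (1) negative at $w=\ell n$ and $|s|=m$. By compactness, there is $c_\gamma>0$ such that $\mathbb EA_w(H,s)\le e^{-c_\gamma n}$ for all $w\le(\theta_1-\gamma)n$ and all $s$ with $|s|\ge(1-c_\gamma)m$.

If $\epsilon$ is small, fewer than $e^{c_\gamma n/2}$ syndromes have weight at least $(1-\epsilon)m$. W.h.p., none of them has a solution of weight at most $(\theta_1-\gamma)n$. In particular, $D(H,s^*)>(\theta_1-\gamma)n$. □

**Example 1.** The table compares the limit in Theorem 2(b) with the sphere-covering bound at the same rate.

| $(j,k)$ | $(3,4)$ | $(3,5)$ | $(3,6)$ | $(3,7)$ | $(4,8)$ |
|---|---|---|---|---|---|
| $\lim\rho(H)/n$ | 0.2703 | 0.2057 | 0.1672 | $1/7$ | 0.1408 |
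| sphere-covering bound | 0.2145 | 0.1461 | 0.1100 | 0.0876 | 0.1100 |

**Remark 1.** For general regular combined ensembles with $\theta_1>1/k$, we have proved only the upper bound (a). We also do not determine the coset weight at a fixed syndrome fraction $\eta<1$, and the proof gives no efficient way to find the low-weight vectors. □

## Appendix

### A. The second derivative in Lemma 2

Consider the laws of Step 3 with common parameters $u>0$ and $a=e^{-w}$, $w>0$. Write $s_i=\sinh iu$, $c_i=\cosh iu$ and $t=a^{K-1}$. By (6), feasibility means $f=1-2\ell$, where
$$f(u,w)=\frac{ac_K+\varsigma a^Kc_1}{c_k+\varsigma a^k}.$$
Multiplying $-f_w$ and $-f_u$ by $(c_k+\varsigma a^k)^2/a$ gives, respectively,
$$N_w=s_k(s_K+\varsigma Kts_1)+(1-a^{2K})c_1+\varsigma Kt(1-a^2)c_K,$$
$$N_u=c_k(s_K+\varsigma Kts_1)+Ks_1+\varsigma ts_K+(1-a^{2K})s_1+\varsigma Kt(1-a^2)s_K.$$

*The slope of a feasible curve.* We use $s_K\ge Ks_1$ and $1-a^{2K}\ge Kt(1-a^2)$. For $\varsigma=1$, clearly $N_w>0$. For $\varsigma=-1$,
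$$N_w\ge s_ks_K(1-t)-Kt(1-a^2)(c_K-c_1)>0.$$
The last inequality follows from $1-t\ge(K-1)wt$, from $1-a^2<2w$, and from
$$c_K-c_1=2\sinh\tfrac{ku}2\,\sinh\tfrac{(K-1)u}2\le\tfrac{K-1}{2K}s_ks_K.$$

Put $\sigma=N_u/N_w$ and $\sigma_0=\coth(ku/2)=(c_k+1)/s_k$. Then $\sigma\le\sigma_0$, because
$$\sigma_0N_w-N_u=(s_K-Ks_1)(1-\varsigma t)+\frac{\cosh((k-2)u/2)}{\sinh(ku/2)}\bigl(1-a^{2K}+\varsigma Kt(1-a^2)\bigr)\ge0.$$

The vector field $\partial=-\partial_u+\sigma\partial_w$ preserves $f$. The map $(u,w)\mapsto Q_1$ is the mean-value map of a nondegenerate two-parameter exponential family, so it is a local diffeomorphism. Hence $\partial Q_1(1,1)$ never vanishes. It has the sign of $\partial(L+\hat L)$, which is positive for large $w$, where $\sigma>0$. Both are therefore positive everywhere.

By (4), it suffices to prove that $(j-1)\,\partial\hat L>\partial L$ at every point where $L=(j-1)\hat L$.

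*Reduction.* Put
$$x=e^L-1,\qquad\hat x=e^{\hat L}-1,\qquad y=\frac1{e^{2w}-1},\qquad\hat y=\frac K{e^{2Kw}-1}.$$
From (6), we have $x=1/((1+y)s_1^2)$ and $\hat x\le x/K$, and
$$\tfrac12\partial\log x=\sigma y+\coth u,\qquad\tfrac12\partial\log\hat x=\sigma\hat y+K\coth Ku.$$
Since $K\coth Kw\ge\coth w$, we also have $(y-\frac{K-1}2)_+\le\hat y\le y$.

Let $z=e^{-\hat L}$. The required inequality is
$$\partial\log\hat x>\Theta\,\partial\log x,\qquad\Theta=\frac{1+z+\dots+z^{j-2}}{j-1}.$$
By convexity and the identity $z^{j-2}=(1+\hat x)/(1+x)$,
$$\Theta\le\frac{1+z^{j-2}}2=1-\frac{x-\hat x}{2(1+x)}\le1-\frac{K-1}{2K(c_1^2+ys_1^2)}.$$

If $\sigma<0$, then $\partial\log\hat x>\partial\log x$. Since $\partial(L+\hat L)>0$, we also have $\partial\log\hat x>0$, and the required inequality follows. For $0\le\sigma\le\sigma_0$, it is enough to show that
$$\sigma\Bigl(y-\frac{K-1}2\Bigr)_++K\coth Ku>\Bigl(1-\frac{K-1}{2K(c_1^2+ys_1^2)}\Bigr)(\sigma y+\coth u).\tag{22}$$

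*Proof of (22).* Both sides are affine in $\sigma$, and the inequality is clear at $\sigma=0$. So take $\sigma=\sigma_0$. The right side increases with $y$, so we may assume $y\ge(K-1)/2$. Then (22) becomes
$$\frac{K-1}2\sigma_0-(K\coth Ku-\coth u)<\frac{K-1}{2K}\cdot\frac{\sigma_0y+\coth u}{c_1^2+ys_1^2}.\tag{23}$$
The duplication formula and concavity of $\tanh$ give
$$K\coth Ku=\frac K2\coth\frac{Ku}2+\frac K2\tanh\frac{Ku}2>\coth u+\frac{K-1}{2\sigma_0}.$$
So the left side of (23) is less than $\frac{K-1}2(\sigma_0-1/\sigma_0)=(K-1)/s_k$. It remains to check that
$$2K(c_1^2+ys_1^2)\le(c_k+1)y+s_kc_1/s_1.$$
We have $s_k\ge ks_1c_1$ and $c_k+1\ge2+k^2s_1^2/2$. The right side minus the left side is therefore at least
$$y\bigl(2+\tfrac12(k-2)^2s_1^2\bigr)-(K-1)c_1^2\ge(2y-K+1)c_1^2\ge0,$$
because $k\ge4$. □

### B. Proof of Lemma 4

Write $\Sigma_a=\Sigma(\zeta'_{s_a})$, and define $\mathcal H$ by (21) with these matrices. All estimates below are uniform in $s$, $\zeta'$ and $u$. We construct Gaussian noise whose entropy attains the bound (7), and then apply (7) to a shift of that noise.

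*The covering tree.* Define $\mathcal H$ in the same way on the universal cover of the graph, rooted at a variable. If $i$ is the socket of a check $a$ that points toward the root, then
$$z_a^{\mathsf T}\Sigma_a^{-1}z_a\ge z_{a,i}^2+\tfrac12\sum_{i'\ne i}(z_{a,i'}-\zeta'_{s_a}z_{a,i})^2\ge(1-\epsilon_0)z_{a,i}^2+\epsilon_0\kappa'|z_a|^2$$
for a small constant $\epsilon_0$, by $\|\Sigma_a\|\le2$ and (10). Each variable lies in $j$ checks and is the parent of at least $j-1$ of them. Summing gives $\mathcal H\succeq c_0I$, where $c_0=\epsilon_0j(\kappa'-\kappa)>0$.

The entry $\mathcal H^{-1}(v,v')$ is the product of $\zeta'_{s_a}$ over the checks on the path from $v$ to $v'$. Indeed, these products solve the defining equations, and they are square summable because $(j-1)K(\zeta^*)^2<1$. In particular, the block of $\mathcal H^{-1}$ on a check $a$ is $\Sigma_a$.

*The finite graph.* Define $G=\max(\mathcal H,c_0/2)^{-1}$ by the spectral calculus. Approximate continuous functions of $\mathcal H$ by polynomials and use (P1). This shows that the block of $G$ on $a$ is $\Sigma_a+o(1)$ for all but $o(n)$ checks. It also shows that all but $o(n)$ eigenvalues of $\mathcal H$ exceed $c_0/2$.

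Now scale both correlations by $\vartheta\in[0,1]$. Let $\varphi$ be the function with $\varphi'(\cdot)=1/\max(\cdot,c_0/2)$ that equals $\log$ above $c_0/2$. Then
$$\frac d{d\vartheta}\operatorname{tr}\varphi(\mathcal H)=\operatorname{tr}\Bigl(G\frac{d\mathcal H}{d\vartheta}\Bigr)=-\frac d{d\vartheta}\sum_a\log\det\Sigma_a+o(n).$$
At $\vartheta=0$ we have $\mathcal H=I$. Hence $\log\det G=\sum_a\log\det\Sigma_a+o(n)$.

Let $g\sim N(0,G)$, and use differential entropies in $S$ and $J$ for continuous laws. Since $(1-\kappa)km=n$, we have shown that
$$S(g)=\sum_aJ\bigl(N(0,\Sigma_a)\bigr)+o(n).\tag{24}$$

*The shift.* Quantize $g+\sqrt t\,u$ with mesh $\Delta$ and clip it at $\pm1/\Delta$. For large $R$, the result is encoded by at most $R$ binary vectors, so (7) applies.

The empirical laws concentrate at their means. This holds because the rows of $G$ have bounded Euclidean norm, so almost all pairs of checks are asymptotically independent. Both sides of (7) contain the term $-n\log\Delta$, which cancels. The remaining quantization and clipping errors, divided by $n$, tend to zero with $\Delta$, uniformly over these nondegenerate Gaussian mixtures. By (24),
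$$\mathbb E_\tau\bigl[J(Z_\tau+\sqrt t\,U_\tau)-J(Z_\tau)\bigr]\ge-\epsilon-o_{\Delta\to0}(1)-o_{n\to\infty}(1).\tag{25}$$
Here $U_\tau=u_a$ for a uniform $a\in\tau$, and $Z_\tau\sim N(0,\Sigma_a)$ is independent of it.

The concentration step needs no bound on the number of classes. Outside the $o(n)$ exceptional checks, only the marginal entropy terms require it, since the joint entropy term is concave. To handle classes of bounded size, it would be necessary to refine (7); we avoid this by reading Lemma 4, as it is used in Theorem 1, for partitions with a bounded number $p$ of classes. This restriction is part of the lemma's hypotheses. The choice of $\epsilon$ and $R$ does not depend on $p$, which affects only how large $n$ must be.

For a bounded $U$ independent of $Z\sim N(0,\Sigma)$, put $\tilde U=U-\mathbb EU$. Then
$$S(Z+\sqrt t\,U)-S(Z)=\frac t2\,\mathbb E\,\tilde U^{\mathsf T}\Sigma^{-1}\tilde U-\mathrm{KL}(Z+\sqrt t\,\tilde U\,\|\,Z).$$
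The last divergence is at most the $\chi^2$ divergence $\mathbb E\exp(t\,\tilde U^{\mathsf T}\Sigma^{-1}\tilde U')-1=O(t^2)$, where $\tilde U'$ is an independent copy of $\tilde U$.

Apply this to each entropy in (25). The left side of (25) equals $t/(2m)$ times the left side of (9), up to $O(t^2)$. Choose $t$ small in terms of $\epsilon^*$, then $\Delta$, and then $\epsilon$ and $R$. This proves (9). □

## References

[1] T. Wadayama, "Average coset weight distribution of combined LDPC matrix ensemble," arXiv:cs/0504011, 2005.

[2] R. G. Gallager, *Low-Density Parity-Check Codes*, MIT Press, 1963.

[3] S. Litsyn and V. Shevelev, "On ensembles of low-density parity-check codes: asymptotic distance distributions," *IEEE Trans. Inform. Theory*, vol. 48, 2002.

[4] V. M. Blinovsky, "Lower asymptotic bound on the number of linear code words in a sphere of given radius in $F_q^n$," *Probl. Inform. Transm.*, vol. 23, 1987.

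[5] A. Frank, "Conservative weightings and ear-decompositions of graphs," *Combinatorica*, vol. 13, 1993.

[6] M. Battaglioni and F. Marinelli, "Hardness and inapproximability of the covering radius for LDPC codes," arXiv:2611.22617, 2026.

[7] V. Rathi, "On the asymptotic weight and stopping set distribution of regular LDPC ensembles," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[8] C. Cooper, A. Frieze, M. Molloy and B. Reed, "Perfect matchings in random $r$-regular, $s$-uniform hypergraphs," *Combin. Probab. Comput.*, vol. 5, 1996.

[9] K. Panagiotou and M. Pasch, "Satisfiability thresholds for regular occupation problems," arXiv:1811.00991.

[10] L. Bowen, "The ergodic theory of free group actions: entropy and the $f$-invariant," *Groups Geom. Dyn.*, vol. 4, 2010.

[11] Á. Backhausz and B. Szegedy, "On the almost eigenvectors of random regular graphs," arXiv:1607.04785.

[12] E. Subag, "Free energy landscapes in spherical spin glasses," arXiv:1804.10576.

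[13] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[14] A. Coja-Oghlan and W. Perkins, "Bethe states of random factor graphs," arXiv:1709.03827.

[15] D. Burshtein and G. Miller, "Expander graph arguments for message-passing algorithms," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

[16] M. I. Kadec and A. Pełczyński, "Bases, lacunary sequences and complemented subspaces in the spaces $L_p$," *Studia Math.*, vol. 21, 1962.
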